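# Shallow binomial auto-encoders recover the dictionary at every code amplitude

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze gradient descent on a shallow, weight-tied auto-encoder for binomial data whose logits are $s$-sparse combinations of the columns of an $n\times p$ dictionary. The known recovery theorem for this network, due to Tolooshams, Song, Temereanca and Ba, linearizes the sigmoid. It needs code amplitudes below $p^{-1/3}$ and infinitely many trials and examples, and it takes correct support recovery as a hypothesis. We give an analysis that does not linearize. We show that 1) for a Gaussian dictionary and $\mathrm{polylog}\,p\le s\le\sqrt n/\mathrm{polylog}\,p$, training on finite batches converges linearly to a vanishing neighborhood of the dictionary with no upper limit on the amplitude, even when only the signs of the logits are observed, 2) for an arbitrary incoherent dictionary, the permitted amplitude rises to about $s^{-1/2}$, and 3) for a Gaussian dictionary, the initial weights can be computed from the data in polynomial time.

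## 1. Introduction

Dictionary learning from *linear* observations has a mature theory. Arora et al. (2015) proved local convergence of approximate gradient descent and supplied an initialization. Later work obtained exact recovery and weaker conditions (Chatterji & Bartlett, 2017; Rambhatla et al., 2019; Ruetz & Schnass, 2023; Novikov & White, 2023). For neural networks, Nguyen et al. (2019) analyzed shallow weight-tied auto-encoders, and Tolooshams & Ba (2022) analyzed unrolled ones.

Much less is known for binary and count data. Lee et al. (2009) and Rencker et al. (2019) developed algorithms for exponential-family and quantized observations. Mazumdar & Rawat (2018) recovered the column space of a matrix observed through a ReLU. The closest result to ours is Theorem 4.1 of Tolooshams et al. (2020), which states that the binomial shallow exponential-family auto-encoder (SEA) recovers the dictionary under normalized gradient descent. We know of no later strengthening of it.

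That theorem applies where the data are almost linear and noiseless. The amplitudes must be $p^{-1/3-\Omega(1)}$, so every success probability is close to $1/2$, and the numbers of trials and examples are infinite. Support recovery and a spectral bound on the iterates are assumed. The bias must also shrink to zero with the error, as in Nguyen et al. (2019), who note that their argument fails for any fixed ReLU bias.

Our results concern the same encoder, loss and update rule, for signed codes.

**Recovery at every amplitude.** For Gaussian dictionaries, Theorem 4.1 removes the upper limit on the amplitude. It covers single Bernoulli trials and the one-bit limit. Batches are finite and the bias is fixed. Support recovery and the spectral bound are proved along the whole trajectory.

**Arbitrary incoherent dictionaries.** Theorem 4.2 gives the same type of guarantee for deterministic dictionaries, with a polynomially larger amplitude limit than before. Proposition 4.4 shows that some limit is necessary for this class.

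**Initialization from data.** Theorem 4.3 computes the initial weights in polynomial time. We know of no earlier polynomial-time guarantee for learning an overcomplete dictionary from signs alone.

## 2. Problem Formulation

**Notation.** Let $n\le p$ and $L=\log p$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product. Fix $K\ge1$ and $\eta\in(0,K^{-6}]$. The constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ depend only on $K$ and $\eta$. We take $c_0=c_0(K,\eta)>0$ sufficiently small, and then $p$ sufficiently large.

**Sparse codes.** A random vector in $\mathbb R^p$ is a *$K$-regular code* if its nonzero entries are $\varepsilon_1\rho_1,\dots,\varepsilon_s\rho_s$, at positions $j_1,\dots,j_s$, where

- the positions are uniformly random and distinct;
- the $\varepsilon_l$ are independent uniform signs;
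- the magnitudes $\rho_l\in[1,K]$ are exchangeable;
- these three families are independent of each other.

The support is denoted by $S$.

**Binomial generative model.** Given a $K$-regular code $x^*$, an amplitude $\Lambda$ and a number of trials $M$, the coordinates of an example $y$ are independent, with
$$y_d\sim\mathrm{Binomial}\big(M,\ \mathrm{sigmoid}(\Lambda[Ax^*]_d)\big).\tag{1}$$
We allow $M=\infty$, where $y/M$ equals its conditional mean. We also allow $\Lambda=\infty$, where $y_d/M=\mathbf 1\{[Ax^*]_d>0\}$.

**Dictionary error.** For matrices $W$ and $A$ with unit columns $w_i$ and $a_i$, put
$$q=\max_i\|w_i-a_i\|,\qquad R=\|W-A\|_F/\sqrt p .$$
We call $W$ a *warm start* if $q\le c_0/L$ and $\|W\|\le10K\sqrt{p/n}$. This is understood up to a signed permutation of the columns, which we take to be the identity. It is the usual nearness condition of Arora et al. (2015), and we impose it only at initialization.

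## 3. Shallow exponential-family auto-encoder

**Encoder.** The SEA computes
$$\hat x=\mathcal S_b\big(4W^{\mathsf T}(y/M-\tfrac12)\big),\qquad \mathcal S_b(t)=(t-b)_+-(-t-b)_+ .$$
The ReLU theorem of Tolooshams et al. (2020) asks for codes that are both non-negative (their A2) and symmetric (their A3). No nonzero code satisfies both. We keep symmetry, which their proof uses, and take the two-sided ReLU $\mathcal S_b$ that they prescribe for signed codes.

**Decoder and training.** The loss is
$$\mathcal L=-(W\hat x)^{\mathsf T}y/M+\mathbf 1^{\mathsf T}\log(1+\exp(W\hat x)).$$
Each iteration averages its backpropagated gradient over $J$ fresh examples and sets
$$w_i^{(t+1)}=\mathrm{normalize}\big(w_i^{(t)}-\kappa\nabla_{w_i}\mathcal L\big).$$
One scale $\omega>0$, specified in each theorem, determines the hyperparameters:
$$b=\omega/2,\qquad \kappa=\frac{4\eta p}{s\omega^2},\qquad J\ge\frac{npL}{s}.$$

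## 4. Theory for dictionary recovery

We say that the SEA *recovers $A$ at level $\sigma$* if the following holds for every warm start and every $T$. With probability at least $1-Tp^{-4}$, for all $t<T$,
$$R^{(t+1)}\le(1-\tfrac\eta4)R^{(t)}+C\sqrt L\,\sigma,\qquad q^{(t)}\le C\sqrt{sL}\,\Big[(1-\tfrac\eta8)^tq^{(0)}+\sqrt L\,\sigma\Big],\tag{2}$$
and the encoder at $W^{(t)}$ finds the signed support of a fresh code with probability at least $1-p^{-20}$.

Thus $O(\log p)$ iterations give $R\lesssim\sqrt L\sigma$ and $q\lesssim L\sqrt s\,\sigma$. Our standing condition on the level is
$$\sqrt s\,\sigma\le c_0/L^2.\tag{3}$$

### 4.1 Recovery at every amplitude

For a standard normal $\gamma$, let $\Gamma(\vartheta)=\mathbb E[2\gamma\tanh(\vartheta\gamma/2)]$.

**Theorem 4.1.** *Let the data follow (1) with a dictionary $G$ of independent $\mathcal N(0,1/n)$ entries, and let $A$ be $G$ with its columns normalized. Let $\Lambda\in(0,\infty]$ and $1\le M\le\infty$, and suppose that*
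$$\sigma=L^2\left(\sqrt{\frac sn}+\min\Big\{\frac{\Lambda^2}{n},\frac1s\Big\}\right)+\frac1{\Lambda\sqrt M}$$
*satisfies (3). With probability at least $1-p^{-3}$ over $G$, the SEA with $\omega=K^{-1}\sqrt{n/s}\;\Gamma(\Lambda\sqrt{s/n})$ recovers $A$ at level $\sigma$.*

Condition (3) holds whenever
$$L^9\le s\le\sqrt n/L^5\qquad\text{and}\qquad M\Lambda^2\ge sL^5 .$$
Neither inequality bounds $\Lambda$ from above. For example, take $p=\mathrm{poly}(n)$, $s=n^{1/3}$, $M=1$ and any $\Lambda\in[n^{1/3},\infty]$. Typical logits then range from constant size to infinite, and the final error is $R=\tilde O(n^{-1/3})$.

The proof rests on two observations. A fixed bias makes the network under-reconstruct its input, so each gradient step lengthens every column and normalization contracts. The nonlinear decoder contributes a gradient step on a convex function, which is nonexpansive however strongly the sigmoid saturates.

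### 4.2 Deterministic dictionaries

**Theorem 4.2.** *Let $A$ have unit columns, with $\|A\|\le K\sqrt{p/n}$ and $|\langle a_i,a_j\rangle|\le1/(sL)$ for $i\ne j$. Put $\mu=\min\{1,s\|A\|_{\max}^2\}$, and suppose that*
$$\sigma=\sqrt{s/n}+\Lambda^2\mu\sqrt s+1/(\Lambda\sqrt M)$$
*satisfies (3). Then the SEA with $\omega=\Lambda$ recovers $A$ at level $\sigma$.*

This permits $\Lambda$ of order $1/(L\sqrt s)$ for every such dictionary, which under (3) is at least of order $p^{-1/4}$. If $\|A\|_{\max}\lesssim n^{-1/2}$, it permits $\Lambda$ of order $\sqrt n/(sL)$.

### 4.3 Initialization

**Theorem 4.3.** *In the setting of Theorem 4.1, assume also that $M\Lambda^2\ge L\sqrt n$. Given $p$, $s$ and $\omega$, a warm start can be computed from $\mathrm{poly}(p)$ examples in $\mathrm{poly}(p)$ time, with probability at least $1-p^{-2}$.*

### 4.4 Scope of the results

Incoherence and small entries cannot replace the Gaussian assumption in Theorem 4.1.

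**Proposition 4.4.** *Let $A_0\in\mathbb R^{(n/2)\times p}$ have unit columns. For $\theta\in(0,\pi/2)$, let $A_\theta$ stack $\cos\theta\,A_0$ on top of $\sin\theta\,A_0$. Every $A_\theta$ has the same Gram matrix as $A_0$ and no larger entries. At $\Lambda=\infty$, for any $\theta,\theta'$, every estimator has $R\ge\sin(|\theta-\theta'|/2)$ with probability at least $1/2$ under one of $A_\theta$ and $A_{\theta'}$.*

*Proof.* The first claim follows from $\cos^2\theta+\sin^2\theta=1$. The signs of $A_\theta x^*$ do not depend on $\theta$, so neither does the law of the data. Corresponding columns of $A_\theta$ and $A_{\theta'}$ are at distance $2\sin(|\theta-\theta'|/2)$, and the triangle inequality finishes the proof. ∎

Our conditions on sparsity, dynamic range and initial radius take the place of the assumed support recovery in Tolooshams et al. (2020). We do not claim that the error levels are optimal. For $M=\infty$ and very small amplitudes, the bound printed there can be smaller than ours. It omits the interference between atoms, which appears in its proof and in Nguyen et al. (2019). We do not treat non-negative codes or hard thresholding.

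## 5. Conclusion

The binomial SEA learns a Gaussian dictionary from the nearly linear regime all the way to one-bit data, with finite batches and a fixed bias. The bias, which was an error term in earlier analyses, supplies the contraction. Sharp error levels, sparsity beyond $\sqrt n$, and convolutional dictionaries remain open.

---

# Appendix

## A. Gradient dynamics of the SEA

Both recovery theorems follow from one statement about a fixed dictionary. Appendix B verifies its hypotheses.

**Theorem A.1.** *Suppose that $\sigma\ge\sqrt{s/n}$ satisfies (3) and that (H1)–(H3) below hold. Then the SEA recovers $A$ at level $\sigma$.*

### A.1 Rescaled model and architecture

Put
$$z=\frac4\omega\Big(\frac yM-\frac12\Big),\qquad \phi(t)=\frac2\omega\tanh\frac{\omega t}2,\qquad c=\mathcal S_{1/2}(W^{\mathsf T}z)=\hat x/\omega .$$
The function $\phi$ is odd, with $0\le\phi'\le1$, $|\phi''|\le\omega$ and $|\phi'''|\le\omega^2$. By the chain rule, the update is $w_i\leftarrow\mathrm{normalize}(w_i-\eta\hat g_i)$, where $\hat g_i$ is the batch average of
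$$\frac ps\,\mathbf 1_{c_i\ne0}\,(c_iI+zw_i^{\mathsf T})(\phi(Wc)-z).\tag{4}$$

### A.2 Assumptions and definitions

Let $x$ be a $K^3$-regular code with the same signed support as $x^*$. We call it the *effective code*, and write $\varepsilon_j=\operatorname{sign}x_j$. The residual $N=z-Ax$ may depend on $x$ in any way.

- **(D1)** $\mathbb E_{ij}$ denotes expectation given $i,j\in S$, when that event is possible. Put $\mathbb E_i=\mathbb E_{ii}$ and $\nu=\mathbb E_ix_i^2$. Under these laws, any other index lies in $S$ with probability at most $s/p$.
- **(D2)** Put $q_i=\|w_i-a_i\|$, $\tau_i=\langle w_i,a_i\rangle=1-q_i^2/2$ and $\beta=\sqrt{s/p}\,\|W\|$.
- **(D3)** For $j\in S$, put
$$\zeta_j=z-a_jx_j,\qquad e_j=w_j^{\mathsf T}\zeta_j,\qquad \bar c_j=\tau_jx_j-\varepsilon_j/2,\qquad c^\circ_j=x_j-\varepsilon_j/2 .$$
The vectors $e,\bar c,c^\circ$ vanish off $S$.
- **(D4)** Put $r=\phi(W(\bar c+e))-z$ and $\Delta=\phi(W(\bar c+e))-\phi(W\bar c)$.
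- **(D5)** For an $n\times p$ matrix $U$, put $H_i(U)=\mathbb E_i[\bar c_i\,\phi(U\bar c)]$, where $\bar c$ is always computed from $W$. Put $H_i^\circ=\mathbb E_i[c_i^\circ\phi(Ac^\circ)]$ and $\chi_i=a_i^{\mathsf T}H_i^\circ$.
- **(D6)** A matrix $W$ with unit columns is *admissible* if $q,\beta\le c_0^{1/4}/\sqrt L$ and $W=B+F$, where $\|F\|_F^2\le p/s$ and $|B|\le|W^{(0)}|+4K^6|A|$ entrywise.

The hypotheses are as follows.

- **(H1)** $A$ has unit columns, $\|A\|\lesssim\sqrt{p/n}$, and $|\langle a_i,a_j\rangle|\le1/(sL)$ for $i\ne j$. Also $\omega^2s\lesssim n$ and $\omega^2\|A\|_{\max}^2\lesssim\min\{L/s,\sqrt s\,\sigma\}$.
- **(H2)** For all unit vectors $u$ and all $i,j$, we have $\mathbb E_{ij}(u^{\mathsf T}N)^2\lesssim\sigma^2$ and $\mathbb P(|u^{\mathsf T}N|>1/8)\le p^{-22}$. Also $\mathbb P(\|z\|>C\sigma\sqrt n)\le p^{-22}$ and $\mathbb E\|z\|^4\lesssim p^2$.
- **(H3)** $\|H_i^\circ-\chi_ia_i\|\lesssim\sigma$ for all $i$.

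No implied constant depends on $c_0$. We use the following standard tools. Here $\mathrm{row}(\cdot)$ and $\mathrm{col}(\cdot)$ are the largest row and column norms.

- **(T1)** By Cauchy–Schwarz, $\|X\circ Y\|\le\mathrm{row}(X)\,\mathrm{col}(Y)$.
- **(T2)** Matrix Chernoff without replacement (Tropp, 2011) gives $\mathbb P(\|W_S\|^2\ge t)\le n(\mathrm e\beta^2/t)^t$ for $t\ge\beta^2$.
- **(T3)** By matrix Bernstein (Tropp, 2012), with probability at least $1-p^{-6}$ the average of $J$ independent copies of $X\in\mathbb R^n$ is within $O\big(\sqrt{L\,\mathbb E\|X\|^2/J}+L\sup\|X\|/J\big)$ of its mean.
- **(T4)** A mean-zero function $\Phi$ of independent uniform signs satisfies the Poincaré inequality $\mathbb E\Phi^2\le\frac14\sum_j\mathbb E(\Phi-\Phi^{j})^2$, where $\Phi^j$ has sign $j$ flipped.
- **(T5)** For independent positive semidefinite $n\times n$ matrices $Y_d$, with $n\ge3$ and $k\ge2\log n$, Chen et al. (2012, Appendix A) prove
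$$\Big(\mathbb E\big\|\textstyle\sum_dY_d\big\|^k\Big)^{1/k}\lesssim\big\|\sum_d\mathbb EY_d\big\|+k\big(\mathbb E\max_d\|Y_d\|^k\big)^{1/k}.$$

### A.3 Gradient derivation

In this subsection $W$ is fixed and admissible. In particular, $\mathrm{row}(B)\lesssim\sqrt{p/n}$ and $\mathrm{col}(B),\mathrm{col}(F)\lesssim1$. The first lemma adapts the sign-recovery argument of Arora et al. (2015).

**Lemma A.2.** *There is an event $\mathcal E$, of probability at least $1-p^{-20}$, on which*
$$\max_j|w_j^{\mathsf T}z-\tau_jx_j|\le\tfrac14,\qquad \|W_S\|\lesssim\sqrt L,\qquad \|z\|\lesssim\sigma\sqrt n .$$
*On $\mathcal E$, the code $c$ equals $\bar c+e$ and has the signed support of $x$.*

*Proof.* We have
$$w_j^{\mathsf T}z-\tau_jx_j=\sum_{l\in S\setminus j}\langle w_j,a_l\rangle x_l+w_j^{\mathsf T}N .$$
Gershgorin's theorem gives $\|A_S\|\le2$, so $\|A_{S\setminus j}^{\mathsf T}w_j\|\le1/L+2q$. By Hoeffding's inequality over the signs, the sum exceeds $1/8$ in absolute value with probability at most $p^{-22}$. Now apply (H2), (T2) and a union bound. The last claim holds because $\tau_j-\frac14>\frac12$. ∎

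**Lemma A.3.** *For every unit vector $u$ and all $i,j$:*

1. $\mathbb E_{ij}(u^{\mathsf T}\zeta_j)^2\lesssim\sigma^2+\mathbf 1_{i\ne j}\langle u,a_i\rangle^2$.
2. $\mathbb E\|\Delta\|^2\lesssim Ls\sigma^2$ *and* $\mathbb E_i\|\Delta\|^2\lesssim L(s\sigma^2+\beta^2)$.
3. $\mathbb E_i(u^{\mathsf T}r)^2\lesssim L$.

*Proof.* (1) Write $\zeta_j=N+\sum_{l\in S\setminus j}a_lx_l$. Use (H2), independence of the signs, and $(s/p)\|A\|^2\lesssim\sigma^2$.

(2) Part 1 gives $\mathbb E\|e\|^2\lesssim s\sigma^2$ and
$$\mathbb E_i\|e\|^2\lesssim s\sigma^2+(s/p)\|W^{\mathsf T}a_i\|^2\le s\sigma^2+\beta^2 .$$
On $\mathcal E$ we have $\|\Delta\|\le\|We\|\lesssim\sqrt L\|e\|$. Everywhere, $\|\Delta\|^2\lesssim s^2(1+\|z\|^2)$. By Cauchy–Schwarz, $\mathcal E^c$ therefore contributes $O(p^{-7})$ to either expectation. This is negligible because $\sigma^2\ge1/p$.

(3) We have $r=\phi(W\bar c)+\Delta-a_ix_i-\zeta_i$, so by parts 1 and 2 only $\phi(W\bar c)$ remains. Independence of the signs gives
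$$\mathbb E_i\|F\bar c\|^2\lesssim\mathbb E_i\|F_S\|_F^2\le\|F_i\|^2+(s/p)\|F\|_F^2\lesssim1 .$$
It thus suffices to treat $\Phi=u^{\mathsf T}\phi(B\bar c)$. The same estimate and Lemma A.2 give $\mathbb E_i\|B_S\|^2\lesssim L$.

Given $S$ and the magnitudes, $\Phi$ is an odd function of the signs, so it has mean zero. Flipping $\varepsilon_i$ changes it by $O(1)$. By Taylor's theorem, flipping $\varepsilon_j$ changes it by
$$-2\bar c_jB_j^{\mathsf T}\big(u\circ\phi'(B\bar c)\big)+O\big(\omega\,[(B\circ B)^{\mathsf T}|u|]_j\big).$$
Using (T4), (T1) and (H1), we get
$$\mathbb E_i\Phi^2\lesssim1+\mathbb E_i\|B_S\|^2+\omega^2\tfrac sp\|B\circ B\|^2\lesssim L+\omega^2s/n\lesssim L.\qquad∎$$

We next average over one sign. This gives an exact identity, which takes the place of a linearization of the sigmoid. Given $i\in S$, let $\theta=\sum_{j\in S\setminus i}w_j\bar c_j$ and
$$D_{di}=\tfrac12\int_{-1}^1\phi'(\theta_d+t\,w_{di}|\bar c_i|)\,dt\in[0,1].$$
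Then
$$\mathbb E_{\varepsilon_i}\big[\varepsilon_i\,\phi(W\bar c)_d\big]=w_{di}|\bar c_i|D_{di}.\tag{5}$$
Hence $H_i(W)=h_i\circ w_i$, where $h_{di}=\mathbb E_i[\bar c_i^2D_{di}]$. Note that $0\le h_{di}\le\mathbb E_i\bar c_i^2\le K^6\le1/\eta$.

**Lemma A.4.** *There are scalars $m_i\in[\tau_i\nu,2K^6]$ such that, with probability at least $1-p^{-4}$ over the batch,*
$$\hat g_i=H_i(W)-m_ia_i+v_i\quad\text{for all }i,$$
*where $V=(v_1,\dots,v_p)$ satisfies*
$$\|V\|_F\lesssim\sqrt{pL}\,\sigma,\qquad\max_i\|v_i\|\lesssim\sqrt L(\sqrt s\,\sigma+\beta).$$

*Proof.* Let $g_i=\mathbb E_i[(\bar c_i+e_i)r+zw_i^{\mathsf T}r]$ and $\bar r=\phi(W\bar c)-Ax$. Substituting $r=\bar r+\Delta-N$ and $z=a_ix_i+\zeta_i$ gives $g_i=g_i^{(1)}+g_i^{(2)}+g_i^{(3)}$, where
$$\begin{aligned}
g_i^{(1)}&=\mathbb E_i[(\bar c_iI+x_ia_iw_i^{\mathsf T})\bar r],\\
g_i^{(2)}&=\mathbb E_i[(\bar c_iI+x_ia_iw_i^{\mathsf T})\Delta],\\
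g_i^{(3)}&=\mathbb E_i[e_ir+\zeta_iw_i^{\mathsf T}r-(\bar c_iI+x_ia_iw_i^{\mathsf T})N].
\end{aligned}$$

*Main term.* Independence of the signs gives $g_i^{(1)}=H_i(W)-m_ia_i$, with
$$m_i=\tau_i\nu+\mathbb E_i[\bar c_ix_i]-w_i^{\mathsf T}\mathbb E_i[x_i\phi(W\bar c)].$$
By (5), the subtracted quantity lies in $[0,\mathbb E_i\bar c_ix_i]$. This proves the range of $m_i$.

*Error terms.* Testing against a unit vector and applying Cauchy–Schwarz, (H2) and Lemma A.3, we obtain
$$\|g_i^{(3)}\|\lesssim\sqrt L\,\sigma,\qquad\|g_i^{(2)}\|\lesssim\sqrt L(\sqrt s\,\sigma+\beta).$$
Each of the families $(\bar c_i)_i$ and $(x_i)_i$ is orthogonal, with second moments $O(s/p)$. Bessel's inequality, applied to each coordinate of $\Delta$, gives
$$\sum_i\|g_i^{(2)}\|^2\lesssim\frac{p^2}{s^2}\sum_i\big(\|\mathbb E\bar c_i\Delta\|^2+\|\mathbb Ex_i\Delta\|^2\big)\lesssim\frac ps\,\mathbb E\|\Delta\|^2\lesssim pL\sigma^2 .$$

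*Sampling error.* Let $X_i$ be (4) multiplied by $\mathbf 1_{\mathcal E}$. On $\mathcal E$, expression (4) equals $\frac ps\mathbf 1_{i\in S}[(\bar c_i+e_i)r+zw_i^{\mathsf T}r]$, whose expectation is $g_i$. Both expressions have norm $O(p^2(1+\|z\|^2))$ everywhere, so their expected norms on $\mathcal E^c$ are $O(p^{-7})$. Thus $\|\mathbb EX_i-g_i\|\lesssim p^{-7}$. By Markov's inequality, examples outside $\mathcal E$ contribute at most $1/p$ to $\hat g_i$, except with probability $O(p^{-6})$.

On $\mathcal E$ we have $\|\phi(Wc)\|\lesssim\sqrt{sL}$, so $\|r\|\lesssim\sigma\sqrt{nL}$ and $|w_i^{\mathsf T}r|\lesssim\sqrt{sL}$. With Lemma A.3(3), this gives
$$\sup\|X_i\|\lesssim\tfrac ps\,\sigma\sqrt{nsL},\qquad\mathbb E\|X_i\|^2\lesssim\tfrac ps\,\sigma^2nL .$$
Since $J\ge npL/s$, (T3) and a union bound show that $\|\hat g_i-g_i\|\lesssim\sqrt L\sigma$ for all $i$. ∎

### A.4 Gradient dynamics

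Write $\tilde w_i=w_i-\eta\hat g_i$. A superscript $+$ marks a quantity after normalization.

**Lemma A.5.** *Suppose that $W$ is admissible and the conclusion of Lemma A.4 holds. Then $\|\tilde w_i\|\ge1+\eta/2$ for all $i$, and*
$$R^+\le(1-\tfrac\eta4)R+C\sqrt L\,\sigma,\tag{6}$$
$$q^+\le(1-\tfrac\eta4)q+C\sqrt L\,(R+\sqrt s\,\sigma+\beta).\tag{7}$$

*Proof.* *Normalization contracts.* We have $\mathbb E_i\bar c_i^2=\tau_i^2\nu-\tau_i\mathbb E_i|x_i|+\frac14$ and $|x_i|\ge1$ on $S$. Therefore
$$\langle\tilde w_i,w_i\rangle\ge1+\eta\big(\tau_im_i-\mathbb E_i\bar c_i^2-\|v_i\|\big)\ge1+\eta\big(\tau_i-\tfrac14-\|v_i\|\big)\ge1+\tfrac\eta2 .$$
Identity (5) at $W=A$ gives $\chi_i\le\mathbb E_i(c_i^\circ)^2\le\nu-\frac34$. So $\lambda_i:=1+\eta(m_i-\chi_i)$ is also at least $1+\eta/2$. Now use the identity
$$\|\tilde w_i-\lambda_ia_i\|^2=(\|\tilde w_i\|-\lambda_i)^2+\lambda_i\|\tilde w_i\|\,\|w_i^+-a_i\|^2 .$$
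It yields
$$(1+\tfrac\eta2)\|w_i^+-a_i\|\le\big\|w_i-a_i-\eta(H_i(W)-H_i^\circ)-\eta(H_i^\circ-\chi_ia_i)-\eta v_i\big\|.\tag{8}$$

*Comparison with $H^\circ$.* For $U\in\{A,W\}$, we claim that
$$H_i(U)-H_i^\circ=\ell_i\circ(U_i-a_i)+O\Big(q_i^2+\sqrt L\,\big(\|U-A\|_F/\sqrt p+qR\big)\Big),\tag{9}$$
where $\ell_i\in[0,K^6]^n$ and the remainder is measured in Euclidean norm.

Put $\theta=\sum_{j\in S\setminus i}U_j\bar c_j$ and $\theta^\circ=\sum_{j\in S\setminus i}a_jc_j^\circ$. By the mean value theorem, $H_i(U)-\mathbb E_i[\bar c_i\phi(\theta+a_i\bar c_i)]$ has the form $\ell_i\circ(U_i-a_i)$. After averaging over $\varepsilon_i$, coordinate $d$ of the remainder is
$$a_{di}\,\mathbb E_i\big[f_d(|\bar c_i|,\theta_d)-f_d(|c_i^\circ|,\theta_d^\circ)\big],\qquad f_d(\rho,t)=\frac\rho2\int_{-\rho}^{\rho}\phi'(t+a_{di}t')\,dt'.$$
For $0\le\rho\le K^3$, the function $f_d$ is $O(1)$-Lipschitz in $\rho$ and $O(\omega)$-Lipschitz in $t$. The remainder therefore has norm $O\big(q_i^2+\omega\|A\|_{\max}(\mathbb E_i\|\theta-\theta^\circ\|^2)^{1/2}\big)$. Independence of the signs gives
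$$\mathbb E_i\|\theta-\theta^\circ\|^2\lesssim\frac sp\sum_j\big(\|U_j-a_j\|^2+q_j^4\big).$$
Since $\omega\sqrt s\|A\|_{\max}\lesssim\sqrt L$, claim (9) follows.

*Column error.* Insert (9) with $U=W$ into (8), and use $0\le\eta\ell_i\le1$, (H3) and Lemma A.4. This gives
$$(1+\tfrac\eta2)q^+\le q+Cq^2+C\sqrt L(R+\sqrt s\,\sigma+\beta).$$

*Mean-square error.* With $\bar c$ fixed, the map $U\mapsto U-\eta H(U)$ acts separately on each row. Its Jacobian on row $d$ is $I-\eta\frac ps\mathbb E[\phi'([U\bar c]_d)\,\bar c\bar c^{\mathsf T}]$. This matrix lies between $0$ and $I$, because $\frac ps\mathbb E\bar c\bar c^{\mathsf T}\preceq K^6I$. Hence
$$\|W-A-\eta(H(W)-H(A))\|_F\le\|W-A\|_F .$$
Combining this with (8), and with (9) for $U=A$, gives
$$(1+\tfrac\eta2)R^+\le(1+C\sqrt L\,q)R+C\sqrt L\,\sigma .$$
Both (6) and (7) now follow from $\sqrt L\,q\le c_0^{1/4}$. ∎

It remains to control $\beta$ without projecting the iterates. Let $h=(h_{di})$ and $\Pi=\mathrm{diag}(\|\tilde w_i\|^{-1})$. Starting from $B^{(0)}=W^{(0)}$ and $F^{(0)}=0$, define
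$$B^+=\big(B-\eta\,h\circ B+\eta A\,\mathrm{diag}(m)\big)\Pi,\qquad F^+=(F-\eta\,h\circ F-\eta V)\Pi .\tag{10}$$
Then $W=B+F$ at every iteration.

**Lemma A.6.** *Suppose that the hypotheses of Lemma A.5 hold at iterations $0,\dots,t$. Then, at iterations $0,\dots,t+1$,*
$$|B|\le|W^{(0)}|+4K^6|A|,\qquad\|F\|_F\lesssim\sqrt{pL}\,\sigma,\qquad\beta\lesssim\sqrt{c_0}/L .$$

*Proof.* The first two bounds follow by induction from (10), using $0\le\eta h_{di}\le1$, $0\le m_i\le2K^6$ and $\|\Pi\|\le(1+\eta/2)^{-1}$.

For the third, we show that $h$ is almost constant along rows. The integral defining $D_{di}$ is symmetric, so
$$|D_{di}-\phi'(\theta_d)|\lesssim\min\{1,\omega^2w_{di}^2\}.$$
Represent $x$ by positions, signs and magnitudes as in Section 2. Under $\mathbb E_i$ we may take $j_1=i$, so that $|\bar c_i|=\tau_i\rho_1-\frac12$. The joint law of $(\rho_1,\theta)$ then depends on $i$ only through the requirement that $j_2,\dots,j_s$ avoid $i$. Dropping this requirement changes the law by at most $s/p$ in total variation. Expanding $\bar c_i^2$ in powers of $\tau_i-1$, we obtain
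$$h_{di}=\sum_{l=0}^2(\tau_i-1)^lh_d^{[l]}+Y_{di},\qquad|Y_{di}|\lesssim\frac sp+\min\{1,\omega^2w_{di}^2\}.$$
Here the numbers $h_d^{[l]}=O(1)$ do not depend on $i$, and $0\le h_d^{[0]}\le K^6$. Each term of the sum acts on $B$ by a row scaling and a column scaling. Thus
$$\|B-\eta\,h\circ B\|\le(1+Cq^2)\|B\|+\eta\|Y\circ B\|.$$

Considering the cases $|F_{di}|\le|B_{di}|$ and $|F_{di}|>|B_{di}|$ separately gives the entrywise bound
$$|Y\circ B|\lesssim|B|\circ\tilde Y+|F|,\qquad\tilde Y_{di}=\frac sp+\min\{1,\omega^2B_{di}^2\}.$$
Since $|B|\lesssim|W^{(0)}-A|+|A|$ and $\min\{1,t^2\}\le|t|$, we have
$$\mathrm{col}(\tilde Y)\lesssim s\sqrt n/p+\omega q^{(0)}+\omega^2\|A\|_{\max}.$$
By (T1), (H1) and (3),
$$\sqrt{s/p}\,\|Y\circ B\|\lesssim s^{3/2}/p+q^{(0)}+\omega\|A\|_{\max}+\sqrt{sL}\,\sigma\lesssim\sqrt{c_0}/L .$$

Put $\beta_B=\sqrt{s/p}\,\|B\|$. Since $\sqrt{s/p}\,\|A\|\lesssim\sigma$, recursion (10) now gives
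$$\beta_B^+\le(1-\tfrac\eta4)\beta_B+C\sqrt{c_0}/L .$$
Initially $\beta_B\lesssim\sigma$, so $\beta_B\lesssim\sqrt{c_0}/L$ throughout. Finally, $\beta\le\beta_B+C\sqrt{sL}\,\sigma$. ∎

*Proof of Theorem A.1.* A warm start is admissible. Suppose that iterates $0,\dots,t$ are admissible and that their batches satisfy the conclusion of Lemma A.4. Then (6) gives $R\lesssim c_0/L$ through iteration $t+1$, and Lemma A.6 gives $\beta\lesssim\sqrt{c_0}/L$. Inserting these into (7) gives $q\lesssim\sqrt{c_0/L}$. Also $\|F\|_F^2\lesssim c_0^2p/(sL^3)$. So iterate $t+1$ is admissible when $c_0$ is small.

The batches are fresh, so a union bound shows that this induction runs for $T$ steps with probability at least $1-Tp^{-4}$. Support recovery is Lemma A.2, and the first inequality in (2) is (6).

For the second inequality, insert $\beta\lesssim\sigma+\sqrt sR$ into (7). This gives
$$q^+\le(1-\tfrac\eta4)q+C\sqrt{sL}\,(R+\sigma).$$
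Iterate it, using $R^{(t)}\le(1-\frac\eta4)^tq^{(0)}+C\sqrt L\sigma$ and $t(1-\frac\eta4)^t\lesssim(1-\frac\eta8)^t$. ∎

## B. Verification of the assumptions

Put $k=2\lceil L\rceil$, and write $\|Y\|_{(k)}=(\mathbb E|Y|^k)^{1/k}$.

Let $\xi=z-\mathbb E[z\mid x^*]$, with the dictionary fixed. Given $x^*$, its coordinates are independent and sub-Gaussian with variance proxy $4/(M\omega^2)$. In both theorems this proxy is $O(\sigma^2)$. Consequently, for unit $u$,
$$\mathbb E_{ij}(u^{\mathsf T}\xi)^2\lesssim\sigma^2,\qquad\mathbb P\big(|u^{\mathsf T}\xi|>\tfrac1{24}\big)\le p^{-23}.\tag{11}$$
Moreover, $\mathbb E\|\xi\|^4\lesssim n^2$ and $\mathbb P(\|\xi\|>C\sigma\sqrt n)\le\mathrm e^{-n}\le p^{-22}$. The conditions on $\|z\|$ in (H2) therefore follow once we know that $\|z-\xi\|\lesssim\sqrt s$.

### B.1 Incoherent dictionaries

*Proof of Theorem 4.2.* Take $x=x^*$. We have $1/n\le\|A\|_{\max}^2\le\mu$ and $\Lambda^2\mu\le\sigma/\sqrt s\le1/s$, which give (H1). Also $\|z-\xi\|\le\|Ax\|\lesssim\sqrt s$.

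Write $N=P+\xi$, with $P=\phi(Ax)-Ax$. Then $|P_d|\le\Lambda^2|[Ax]_d|^3$. The squared row norms of $A_S$ are at most $4\mu$ and sum to $s$. Condition on $S$ and the magnitudes. For every $l\ge1$, the Khintchine and Minkowski inequalities give
$$\big\|\,\|P\|^2\big\|_{(l)}\lesssim l^3\Lambda^4\mu^2s\le l^3\sigma^2 .$$
The case $l=1$ gives the second-moment bound. The case $l=k$, with Markov's inequality and (3), gives $\mathbb P(\|P\|>1/24)\le p^{-23}$. Together with (11), this proves (H2).

The same estimate with $c^\circ$ in place of $x$ gives $H_i^\circ=\mathbb E_i[(c_i^\circ)^2]\,a_i+O(\sigma)$, which implies (H3). ∎

### B.2 Gaussian dictionaries

Standard Gaussian tail bounds show that, with probability at least $1-p^{-5}$,
$$\|A\|\le3\sqrt{p/n},\qquad\|G\|_{\max}+\|G^{\mathsf T}G-I\|_{\max}\lesssim\sqrt{L/n}.\tag{12}$$
The function $\Gamma$ is increasing and concave, with $\Gamma(0)=0$ and $\Gamma(\vartheta)\asymp\min\{1,\vartheta\}$. Hence $\omega\asymp\min\{\Lambda,\sqrt{n/s}\}$, and (H1) follows from (12) and (3). We also obtain
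$$\|(G-A)X\|\lesssim\sqrt{sL/n}\le\sigma\quad\text{for every $s$-sparse $X$ with entries }O(1).\tag{13}$$

We split the link into its Gaussian linear part and an orthogonal remainder. This device is classical in nonlinear regression; see Plan & Vershynin (2016). Put
$$\psi_\vartheta(\gamma)=2\tanh(\vartheta\gamma/2)-\Gamma(\vartheta)\gamma .$$
This function is odd and orthogonal to $\gamma$, so its Hermite expansion has no terms of degree below three. Taylor's theorem for $\vartheta\le1$, and boundedness for $\vartheta>1$, give
$$|\psi_\vartheta(\gamma)|\lesssim\min\{1,\vartheta\}^3(1+|\gamma|^3).$$
All of this includes $\vartheta=\infty$, where $\tanh$ becomes the sign function.

Let $X$ be an $O(1)$-regular code independent of $G$. Let $\Lambda'$ satisfy $\min\{\Lambda',\sqrt{n/s}\}\lesssim\omega$. With $\hat X=X/\|X\|$ and $\vartheta=\Lambda'\|X\|/\sqrt n$, we have
$$\frac2\omega\tanh\frac{\Lambda'GX}2=\frac{\sqrt n\,\Gamma(\vartheta)}\omega\,G\hat X+P,\qquad P=\frac1\omega\psi_\vartheta(\sqrt n\,G\hat X).\tag{14}$$
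The iterates depend on $G$, so we need bounds on $P$ that hold for all directions at once.

**Lemma B.1.** *With probability at least $1-p^{-5}$ over $G$, the following hold for all unit $u$ and all $i,j$, with expectations taken over $X$:*
$$\mathbb E_{ij}(u^{\mathsf T}P)^2\lesssim\sigma^2,\qquad\mathbb P\big(|u^{\mathsf T}P|>\tfrac1{24}\big)\le p^{-23}.$$

*Proof.* Put $\alpha=\omega^2(s/n)^{3/2}$. Then $\alpha^2\lesssim s/n$ and $\alpha^2n/s^3=(\omega^2/n)^2$. Given $X$, the coordinates of $P$ are independent over $G$, with $|P_d|\lesssim\alpha(1+|\gamma_d|^3)$ for standard normal variables $\gamma_d$.

Let $P,P'$ come from independent codes $X,X'$ whose supports share $\iota$ indices. Then $|\langle\hat X,\hat X'\rangle|\lesssim\iota/s$, so the Hermite expansion gives
$$|\mathbb E_GP_dP_d'|\lesssim\alpha^2(\iota/s)^3.\tag{15}$$
Whether or not both supports are conditioned to contain $i,j$, the overlap $\iota$ is at most $2$ plus a hypergeometric variable of mean at most $s^2/p\le1$. Hence $\mathbb E\,\mathrm e^\iota\lesssim1$ and $\|\iota^3\|_{(k)}\lesssim k^3$.

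*Second moments.* Draw $n$ independent codes conditioned on $i,j\in S$, and let $Z$ have their remainders as columns. Jensen's inequality gives $\|\mathbb E_{ij}PP^{\mathsf T}\|\le\mathbb E_X\|Z\|^2/n$.

Given the codes, the rows of $Z$ are independent and identically distributed. By (15), their second-moment matrix has norm $O(\alpha^2(1+n\iota_{\max}^3/s^3))$, where $\iota_{\max}$ is the largest pairwise overlap. The squared norm of a row has $\|\cdot\|_{(k)}\lesssim n\alpha^2k^3$. Taking a maximum of at most $n^2$ variables costs only a constant factor in $\|\cdot\|_{(k)}$. Applying (T5) conditionally on the codes, and then averaging, gives
$$\big\|\,\|Z\|^2/n\,\big\|_{(k)}\lesssim\alpha^2(k^4+nk^3/s^3)\lesssim\sigma^2 .$$
By Markov's inequality over $G$, we have $\|\mathbb E_{ij}PP^{\mathsf T}\|\lesssim\sigma^2$ except with probability $p^{-10}$. Take a union bound over $i,j$.

*Tails.* For fixed $G$ and every unit $u$,
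$$\mathbb E_X(u^{\mathsf T}P)^k=\langle u^{\otimes k},\mathbb E_XP^{\otimes k}\rangle\le\big(\mathbb E_{X,X'}\langle P,P'\rangle^k\big)^{1/2}.$$
The right side does not depend on $u$. Given the two codes, $\langle P,P'\rangle$ is a sum of $n$ independent terms, each with $\|\cdot\|_{(k)}\lesssim\alpha^2k^3$. Symmetrization, Khintchine's inequality and (15) give, jointly over $G,X,X'$,
$$\|\langle P,P'\rangle\|_{(k)}\lesssim\alpha^2k^3\big(n/s^3+\sqrt{nk}\big)\lesssim\sigma^2+L^{7/2}s/\sqrt n\lesssim c_0 .$$
Outside an event of probability $p^{-10}$ over $G$, it follows that $\sup_u(\mathbb E_X(u^{\mathsf T}P)^k)^{1/k}\lesssim\sqrt{c_0}$. Markov's inequality over $X$ finishes the proof. ∎

*Proof of Theorem 4.1.* Apply (14) with $X=x^*$ and $\Lambda'=\Lambda$, and define the effective code
$$x=\sqrt n\,\Gamma(\vartheta)\hat X/\omega .$$
Put $\vartheta_0=\Lambda\sqrt{s/n}$. For $j\in S$,
$$|x_j|=K\cdot\frac{\Gamma(\vartheta)}{\Gamma(\vartheta_0)}\cdot\sqrt s\,|\hat X_j| .$$
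The middle factor lies in $[1,K]$ by monotonicity and concavity, and the last lies in $[1/K,K]$. The rescaling from $x^*$ to $x$ is a symmetric function of the magnitudes alone. So $x$ is $K^3$-regular.

We have $N=(G-A)x+P+\xi$ and $\|z-\xi\|\lesssim\min\{\Lambda\sqrt s,\sqrt n\}/\omega\lesssim\sqrt s$. Thus (H2) follows from (11), (13) and Lemma B.1.

For (H3), use (13) to replace $\phi(Ac^\circ)$ by $\phi(Gc^\circ)$, at cost $O(\sigma)$. Then apply (14) with $X=2c^\circ$ and $\Lambda'=\omega/2$. By independence of the signs, the linear term contributes a multiple of $a_i$ to $H_i^\circ$. By Lemma B.1, the remainder contributes $O(\sigma)$. Theorem A.1 now applies. ∎

## C. Initialization algorithm

The algorithm combines ideas from the linear setting: the overlap test of Arora et al. (2014), the reweighted covariances and convex projection of Arora et al. (2015), and the subspace intersection of Novikov & White (2023). We show that they apply to $z$. We do not optimize the polynomial.

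*Proof of Theorem 4.3.* Draw $p^3$ independent pairs of examples, and call these examples *anchors*.

*Overlap test.* Given the codes of two independent examples, $\langle z,z'\rangle$ is a sum of $n$ terms that are independent over $G$ and the trials. By (14) and (15), its mean is $\langle x,x'\rangle+O((\omega^2/n)^2\iota^3)$. Each $z_d$ has squared sub-Gaussian norm $O(s/n+1/(M\Lambda^2))$. Bernstein's inequality and the exponential tail of $\iota$ show that, with probability at least $1-p^{-35}$,
$$|\langle z,z'\rangle-\langle x,x'\rangle|\lesssim\sigma^2+\sqrt{nL}\Big(\frac sn+\frac1{M\Lambda^2}\Big).$$
The right side tends to zero, so the error is below $1/4$. By Markov's inequality and a union bound, with probability at least $1-p^{-5}$ the conditional failure probability given $G$ and an anchor is at most $p^{-20}$ for every anchor. We work on this event and on the events of Appendix B.2.

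*Support subspaces.* For an anchor $z'$ with support $S'$, put
$$Q'=\tfrac ps\,\mathbb E_z[\Theta\,zz^{\mathsf T}],\qquad\Theta=\mathbf 1\{|\langle z,z'\rangle|>\tfrac12\}.$$
Changing $Q'$ by $O(p^{-8})$, we may assume that $\Theta=0$ when $S\cap S'=\emptyset$ and that $\Theta=1$ when $|S\cap S'|=1$. Then
$$\nu(1-s^2/p)I\preceq\tfrac ps\,\mathbb E[\Theta\,x_{S'}x_{S'}^{\mathsf T}]\preceq\nu I .$$
Put $\zeta=z-A_{S'}x_{S'}$. For unit $u$, the argument of Lemma A.3(1) gives
$$\tfrac ps\,\mathbb E[\Theta(u^{\mathsf T}\zeta)^2]\le\sum_{i\in S'}\mathbb E_i(u^{\mathsf T}\zeta)^2\lesssim s\sigma^2 .$$
Cauchy–Schwarz bounds the cross terms, and we obtain
$$\|Q'-\nu A_{S'}A_{S'}^{\mathsf T}\|\lesssim\sqrt s\,\sigma .$$
Since $\mathbb E\|z\|^4\lesssim p^2$, Chebyshev's inequality shows that $p^{13}$ fresh examples estimate all these matrices to accuracy $p^{-1/2}\le\sigma$, except with probability $O(p^{-5})$. From now on $Q'$ denotes the estimate.

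*Intersections.* Consider a pair of anchors, and let $\Omega=S'\cap S''$. By (12), the matrix $A_{S'}^{\mathsf T}A_{S''}$ is within $O(s\sqrt{L/n})$ of the corresponding submatrix of the identity. Hence
$$\|Q'Q''-\nu^2A_\Omega A_\Omega^{\mathsf T}\|\lesssim\sqrt s\,\sigma .$$
The matrix $A_\Omega A_\Omega^{\mathsf T}$ has $|\Omega|$ nonzero eigenvalues, all within $1/L$ of $1$, and $\nu\ge1$. By Weyl's inequality, $Q'Q''$ has exactly one singular value above $1/2$ precisely when $\Omega$ is a singleton $\{i\}$. In that case its top left singular vector is within $O(\sqrt s\,\sigma)\le L^{-2}$ of $\pm a_i$.

For each $i$, a pair has $\Omega=\{i\}$ with probability at least $1/(2p^2)$. So every index occurs, except with probability $p\,\mathrm e^{-p/2}$. Two of the resulting vectors estimate the same column exactly when their inner product exceeds $1/2$ in absolute value. Keep one vector $\hat w_i$ for each column.

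*Spectral norm.* Find a matrix $U$ in the convex set
$$\big\{U:\ \|U_i-\hat w_i\|\le2L^{-2}\text{ for all }i,\quad\|U\|\le4\sqrt{p/n}\big\}.$$
This set contains a Frobenius ball of radius $L^{-2}$ around a signed permutation of $A$, so the ellipsoid method finds a point in polynomial time. Normalizing the columns of $U$ gives a matrix with $q\le6L^{-2}\le c_0/L$ and norm at most $5\sqrt{p/n}$. This is a warm start. ∎
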